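# Lite Benchmarks That Last: Representative Metrics Under Adversarial Change

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lite benchmark is a small subset of metrics that represents a full evaluation suite. Suites gain and lose metrics over time, and the losses may fall precisely on the metrics that were selected. We ask how often a lite benchmark must be edited to remain representative when an adversary who sees it controls every arrival and retirement. For positional representation, a constant number of changes per update suffices on average. Our main result is that $\epsilon$-positional proportionality for $m$ alternatives can be maintained with $O(\log(m/\epsilon)/\epsilon^2)$ metrics and $O(\log\log(1/\epsilon))$ changes per update on average. The size matches the static worst-case lower bound, and the number of changes improves doubly exponentially on the $O(1/\epsilon)$ of periodic recomputation. The result extends to every class of bounded VC dimension. In a latent skill model, it gives one evolving subset that approximately represents all future leaderboards.

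## 1 Introduction

Large evaluation suites for language models are expensive to run, so many of them come with a lite version. BIG-bench Lite, for example, uses 24 tasks to stand in for more than 200. Procaccia, Schiffer, Wang, and Zhang (2025) formalized what it means for such a subset to be representative. Given $n$ metrics that rank $m$ alternatives, they showed that $O(\frac ng\log m)$ metrics suffice for *positional representation* with group size $g$. They also showed that $\Theta(\log m/\epsilon^2)$ metrics are necessary and sufficient in the worst case for *$\epsilon$-positional proportionality*.

These guarantees describe one snapshot of the suite. In practice, new metrics are added, and old ones are retired because they saturate or leak into training data. Procaccia et al. suggest recomputing the subset from time to time, and they ask what can be guaranteed for new alternatives. Every edit has a cost, however: models must be rerun, and published numbers stop being comparable.

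Retirements also need not be independent of the selection, since the selected metrics are the ones that developers train against. This undermines the two obvious policies. If we replace each retired metric by a random one, repeatedly retiring the selected metrics that favor some alternative drives its share toward zero. If we recompute a subset of size $k$ whenever it stops being $\epsilon$-proportional, we may make $k$ changes after only about $\epsilon k$ retirements. Nor can we count on finding a similar replacement, because a retired metric may resemble no other metric in the suite.

We show that a representative subset can nevertheless be kept up to date with very few edits, with no assumption on the rankings.

### 1.1 Our Contributions

We first give a polynomial-time rule for positional representation. It matches the size guarantee of the static greedy algorithm and makes $O(1)$ changes per update.

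Our main result concerns positional proportionality. We give a deterministic rule that keeps $O(\log(m/\epsilon)/\epsilon^2)$ metrics and makes $O(\log\log(1/\epsilon))$ changes per update. For $m\ge1/\epsilon$ the size is $O(\log m/\epsilon^2)$, as in the static problem. An adversary can always force one change per update. To our knowledge, the best previous upper bound at this size was the $O(1/\epsilon)$ of recomputation. We make no claim about this rule's running time, but we give a polynomial-time variant for large suites.

Finally, we extend the main result to any class of tests with bounded Rademacher complexity, and we use the extension to cover alternatives that do not exist yet. Table 1 summarizes the results.

| Property | Size | Changes per update | Polynomial time |
|---|---|---|---|
| Positional representation | $O((\frac ng+1)\log m)$ | $O(1)$ | Yes |
| Positional proportionality | $O(\log(m/\epsilon)/\epsilon^2)$ | $O(\log\log\frac1\epsilon)$ | Not claimed |
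| The same, for large suites | $O(\log(m/\epsilon)\log^2(\frac1\epsilon)/\epsilon^2)$ | $O(\log\frac1\epsilon)$ | Yes |
| Groups of VC dimension $d$ | $O((d+\log\frac1\epsilon)/\epsilon^2)$ | $O(\log\log\frac1\epsilon)$ | Not claimed |

*Table 1: Summary of results. All bounds on changes are amortized and hold against an adaptive adversary.*

### 1.2 Related Work

Halpern et al. (2026) study proportional compression of a fixed profile when the output rankings need not come from the input. Zhang, Dorner, and Hardt (2025) find that most benchmark prediction methods lose their advantage over random sampling on stronger models. In sortition, Assos et al. (2025) choose alternates for panelists who drop out at random. Our retirements are adversarial.

Ben-Eliezer and Yogev (2020) and Alon et al. (2021) determine when random samples remain representative under adaptive insertions. They do not allow deletions. Henzinger and Kale (2020) maintain coresets under both operations, but one update may replace the whole coreset. Closest to our model, Gupta et al. (2022) maintain a balanced signing of vectors under adaptive updates. Their error bound depends mainly on the dimension, and for general vectors they make a number of changes per update that is nearly linear in the dimension. Our number of changes is independent of it.

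We borrow several ideas. Resampling a violated constraint is due to Moser and Tardos (2010), and Bhattacharya, Saranurak, and Sukprasert (2022) use resampling against adaptive adversaries. Our repair lemma plays the role that expander pruning (Saranurak and Wang, 2019) plays for graphs. Alternating convex hulls with the contraction principle is familiar from the analysis of neural networks (Golowich, Rakhlin, and Shamir, 2018). Our schedule combines the method of Bentley and Saxe (1980) with batch lengths like those of Cesa-Bianchi, Dekel, and Shamir (2013).

### 1.3 Model

Let $U$ be the set of possible metrics and $A=[m]$ the set of alternatives, with $m\ge2$. Metric $i$ ranks alternative $a$ in position $\sigma_i(a)$. For a finite $N\subseteq U$, let $C(N,r,a)$ count the metrics in $N$ with $\sigma_i(a)\le r$. Following Procaccia et al., a subset $K\subseteq N$ satisfies *positional representation* for group size $g$ if
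$$C(K,r,a)\ge\lfloor C(N,r,a)/g\rfloor\quad\text{for all }a,r.$$
It satisfies *$\epsilon$-positional proportionality* if
$$\left|\frac{C(N,r,a)}{|N|}-\frac{C(K,r,a)}{|K|}\right|\le\epsilon\quad\text{for all }a,r.$$
We take $\epsilon\in(0,1/10]$ and require nothing of an empty suite.

The suites are $N_0,N_1,\ldots$, where $N_0=\emptyset$ unless stated otherwise. Each *update* inserts or retires one metric. A metric that returns after retirement is treated as a new copy. After update $t$, a *rule* publishes $K_t\subseteq N_t$ without knowing later updates. The adversary sees the entire past, including the rule's random choices. The number of *changes* in the first $T$ updates is $\sum_{t\le T}|K_t\triangle K_{t-1}|$. Our question is:

> *How few changes suffice to keep a small subset representative at all times?*

## 2 Positional Representation

Let $G_{ar}=\{i\in U:\sigma_i(a)\le r\}$, and let $\mathcal G$ be the collection of these $\gamma=m^2$ groups. Put $\rho=16\ln(1+\gamma)/g$. If $\rho\ge1$, we keep the entire suite. Otherwise we use Algorithm 1. To *resample* a set of metrics is to remove them from $K$ and then add each independently with probability $\rho$.

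**Algorithm 1 (Resample).** After each update:

1. Remove a retired metric from $K$, or add an inserted metric with probability $\rho$.
2. Repeat the following until neither case applies, and then publish $K$.
   - If some $G\in\mathcal G$ has $|N\cap G|\ge g$ and $|K\cap G|<\rho|N\cap G|/4$, resample $N\cap G$.
   - If $|K|>4\rho(|N|+g)$, resample $N$.

**Theorem 2.1** (Proof in Appendix A). *Algorithm 1 maintains positional representation for group size $g$ with $|K_t|\le64(|N_t|/g+1)\ln(1+m^2)$. In expectation, it makes at most $22(T+1)$ changes in the first $T$ updates and runs in polynomial time.*

*Proof sketch.* We use a potential that measures the under-representation of all unions of groups. A retirement raises it by at most one. In expectation, resampling a deficient group lowers it in proportion to the number of changes made. ∎

## 3 Positional Proportionality

Algorithm 1 can afford to resample a group because it waits until the group is short by a constant fraction. Proportionality forces us to act after a loss of only an $\epsilon$ fraction, so we need more selective repairs.

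### 3.1 Upper Bound

**Theorem 3.1** (Proof in Appendix B). *There is a deterministic rule that maintains $\epsilon$-positional proportionality with $O(\log(m/\epsilon)/\epsilon^2)$ metrics and makes $O(T\log\log(1/\epsilon))$ changes in the first $T$ updates.*

*Proof sketch.* By linear programming duality, a cheap fractional repair exists if there is one for each mixture of the constraints separately. For a single mixture, we adjust the metrics on which it is largest. This works provided the old subset was also accurate for a *clipped* version of the mixture, in which large values are truncated.

The next repair needs the same property, so we must preserve the clipped mixtures too, then clipped mixtures of those, and so on. We close the class of constraints under mixing and clipping, shrinking a function slightly whenever it is clipped. The resulting class has two properties. A random sample is nearly as accurate for it as for the original constraints, and fractional repairs preserve accuracy for it with no loss.

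The only loss comes from rounding, which adds error of order about $\sqrt B$ to a repair of size $B$. We keep these errors from accumulating by occasionally replacing many small repairs with one large repair. It suffices to use $O(\log\log(1/\epsilon))$ repair sizes, and each size costs $O(1)$ changes per update. ∎

By the scoring rule theorem of Procaccia et al., the subset also preserves every normalized positional score to within $\epsilon$ at all times.

### 3.2 A Polynomial-Time Algorithm

When the suite is much larger than the subset, the adversary cannot quickly exhaust the supply of replacements. We can then find repairs by linear programming.

**Theorem 3.2** (Proof in Appendix C). *There are an absolute constant $C_0$ and a number $k=O(\log(m/\epsilon)\log^2(1/\epsilon)/\epsilon^2)$ with the following property. If every suite, including $N_0$, has at least $C_0k/\epsilon^2$ metrics, then a randomized rule maintains $\epsilon$-positional proportionality with at most $2k$ metrics. In expectation, it mak{e}s $O((T+k)\log(1/\epsilon))$ changes in the first $T$ updates and runs in polynomial time.*

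## 4 Generalizations

The proof of Theorem 3.1 uses only the fact that random samples are accurate. Let $F$ be a class of *tests* $f:U\to[-1,1]$ that includes the constant $1$. A test could be the indicator of a group or the numerical score of a model.

**Definition 4.1.** The class $F$ has *complexity* $d\ge1$ if, for all $s$ and all $i_1,\ldots,i_s\in U$,
$$\mathbb E\sup_{f\in F}\Big|\sum_{j=1}^s\xi_jf(i_j)\Big|\le\sqrt{ds},$$
where the $\xi_j$ are independent uniform signs.

A finite class has complexity $2\ln(2|F|)$. The indicators of a family of VC dimension $d$, together with the constant, have complexity $O(d)$. See Boucheron, Lugosi, and Massart (2013) for both facts.

Write $\operatorname{clip}_\theta(z)=\max(-\theta,\min(z,\theta))$. The *clipping closure* $F^*$ is the smallest convex set of functions that contains $\pm F$ and is closed under the maps
$$h\longmapsto\frac{\operatorname{clip}_\theta(h)}{1+\theta},\qquad\theta\in[0,1].$$

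We can also charge less for updates that do not target the subset. Give update $t$ *weight* $w_t=1$ if it retires a metric that has ever been selected. Otherwise, let $w_t=k/\max(k,|N_t|)$, where $k$ is the size parameter below.

**Theorem 4.2** (Proof in Appendix B). *Let $F$ have complexity $d$. There are a number $k=O((d+\log(1/\epsilon))/\epsilon^2)$ and a deterministic rule such that $|K_t|\le3k$ and*
$$\Big|\frac1{|K_t|}\sum_{i\in K_t}h(i)-\frac1{|N_t|}\sum_{i\in N_t}h(i)\Big|\le\epsilon\quad\text{for all }h\in F^*$$
*whenever $N_t\neq\emptyset$. The rule makes $O(\log\log(1/\epsilon))\sum_{t\le T}w_t$ changes in the first $T$ updates.*

Theorem 3.1 is the case in which $F$ consists of the indicators of the groups $G_{ar}$. The proof also shows that, for any fixed $\eta>0$, a constant number of changes per update suffices if we enlarge $k$ by a factor of $O(\epsilon^{-\eta})$.

We now turn to new alternatives. Some assumption is needed, since an unrestricted new model could rank first on exactly the selected metrics. Suppose each metric $i$ assigns scores $s_i(a)$ to a possibly infinite set $X$ of potential alternatives. Call the VC dimension of the sets $\{i:s_i(b)>s_i(a)\}$, for $a,b\in X$, the *comparison dimension*. It is at most $d$ if alternatives are vectors of $d$ latent skills and each metric is a strictly increasing function of a linear combination of those skills. For a finite $A\subseteq X$, define $\sigma_i(a)=1+|\{b\in A:s_i(b)>s_i(a)\}|$.

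**Corollary 4.3** (Proof in Appendix D). *Suppose the score functions are known and have comparison dimension $d\ge1$, and let $\delta\in(0,1]$. One can maintain a subset of $O((d+\log\frac1{\epsilon\delta})/(\epsilon\delta)^2)$ metrics, with $O(\log\log\frac1{\epsilon\delta})$ amortized changes per update, such that the following holds at all times. For every finite $A\subseteq X$, every $a\in A$, and every cutoff $r$,*
$$\frac{C(K,r,a)}{|K|}\le\frac{C(N,r+\delta|A|,a)}{|N|}+\epsilon,$$
*and the same inequality holds with $K$ and $N$ exchanged.*

The guarantee covers all leaderboards simultaneously, including those whose models were designed with knowledge of $K$.

## 5 Discussion

Adversarial turnover in a suite costs little in either the size or the stability of a representative subset. Our results have three limitations.

First, we do not know whether the factor $\log\log(1/\epsilon)$ is necessary at the optimal size. Second, our bounds are amortized, so the rules occasionally make many changes at once. Third, the main rule optimizes over the clipping closure, for which we have no efficient procedure. It remains open whether a polynomial-time rule can match it, particularly when the suite is only moderately larger than the subset.

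## Appendix A: Proof of Theorem 2.1

The case $\rho\ge1$ is immediate, so assume $\rho<1$. We have $\rho g\ge8$. When the loop stops, every group with $|N\cap G|\ge g$ therefore has at least $|N\cap G|/g$ selected metrics, and $|K|\le4\rho(|N|+g)$. This proves representation and the size bound.

For $B\subseteq U$, define $v(B)=\rho|N\cap B|/2-|K\cap B|$. Our potential is
$$\Phi=\ln\sum_{\mathcal S\subseteq\mathcal G}\gamma^{-|\mathcal S|}\exp\Big(v\big(\textstyle\bigcup\mathcal S\big)\Big).$$
The empty collection gives $\Phi\ge0$. When $N=\emptyset$, we have $\Phi=\gamma\ln(1+1/\gamma)\le1$. We consider each operation in turn, viewing a resampling as removing metrics from $N$ and inserting them again.

*Insertion.* Conditional on the past and on the new metric, each affected term is multiplied in expectation by $e^{\rho/2}(1-\rho+\rho/e)\le1$. By Jensen's inequality, $\Phi$ does not increase in expectation.

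*Retirement.* Each $v(B)$ increases by at most one, and hence so does $\Phi$.

*Resampling a group $G$.* With $v$ evaluated before the removal, the sum after removing $N\cap G$ is
$$\sum_{\mathcal S}\gamma^{-|\mathcal S|}e^{v((\bigcup\mathcal S)\setminus G)}
=(1+\gamma)e^{-v(G)}\sum_{\mathcal S\ni G}\gamma^{-|\mathcal S|}e^{v(\bigcup\mathcal S)}
\le(1+\gamma)e^{\Phi-v(G)}.$$
Here $v(G)\ge\rho|N\cap G|/4$ and $\ln(1+\gamma)\le\rho|N\cap G|/16$. Including the reinsertions, $\Phi$ falls by at least $\rho|N\cap G|/8$ in expectation.

*Resampling $N$.* The expected increase in $\Phi$ is at most one.

Stop the process after $T$ updates or a fixed number of operations, whichever comes first, so that all expectations are finite. Let $X$ and $X'$ be the expected numbers of additions to $K$ during group resamplings and full resamplings, respectively. Let $Y$ be the expected number of full resamplings, and let $Z$ be the expected number of retirements. Since $\Phi\ge0$, we have $X/8\le1+Z+Y$.

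Let $P$ be the expected total number of additions. A full resampling removes more than $4(\rho|N|+8)$ selected metrics, and removals never outnumber additions. Thus $X'+8Y\le P/4$, and
$$P\le(T-Z)+X+X'\le8(T+1)+P/4.$$
The expected number of changes is at most $2P\le22(T+1)$. The expected number of resamplings is at most $X/8+Y=O(T+1)$. Letting the cap on operations tend to infinity completes the proof. ∎

## Appendix B: Proof of Theorems 3.1 and 4.2

For a finitely supported vector $x\in\mathbb R^U$, define
$$\|x\|=\sup_{h\in F^*}\langle h,x\rangle.$$
Clipping is odd, so $F^*$ is symmetric. Its members take values in $[-1,1]$. Hence $\|\cdot\|$ is a seminorm and $\|x\|\le\|x\|_1$. Let
$$R(s)=10\sqrt{s(d+\ln(s+1))}.$$
This function is increasing. It is also concave, being a multiple of the geometric mean of two nonnegative concave functions.

We use two standard facts about independent uniform signs $\xi_1,\ldots,\xi_s$ (Ledoux and Talagrand, 1991; Boucheron et al., 2013).

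- *Contraction.* For bounded $V\subseteq\mathbb R^s$ and 1-Lipschitz $\varphi$ with $\varphi(0)=0$, we have $\mathbb E\sup_{v\in V}\sum_j\xi_j\varphi(v_j)\le\mathbb E\sup_{v\in V}\sum_j\xi_jv_j$.
- *Bounded differences.* If changing one sign changes $Z$ by at most $2\theta$, then $\Pr(Z>\mathbb EZ+t)\le\exp(-t^2/(2s\theta^2))$.

### B.1 The Clipping Closure Is Small

**Lemma B.1.** *For all $i_1,\ldots,i_s\in U$, we have $\mathbb E\sup_{h\in F^*}\sum_j\xi_jh(i_j)\le R(s)$.*

*Proof.* Let $Z$ be this supremum, and let $M=\mathbb EZ$. Define
$$Z_F=\sup_{f\in\pm F}\sum_j\xi_jf(i_j),\qquad Z_\theta=\sup_{h\in F^*}\sum_j\xi_j\operatorname{clip}_\theta(h(i_j)).$$
Consider the convex hull of $\pm F$ and all functions $\operatorname{clip}_\theta(h)/(1+\theta)$ with $h\in F^*$. It is contained in $F^*$ and is closed under the defining maps, so it equals $F^*$. Therefore
$$Z=\max\Big(Z_F,\ \sup_{\theta\in[0,1]}\frac{Z_\theta}{1+\theta}\Big).\tag{1}$$

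Suppose for contradiction that $M>R(s)$. Put $Q=M^2/s$, so that $Q>100(d+\ln(s+1))$. Contraction gives $\mathbb EZ_\theta\le M$, and Definition 4.1 gives $\mathbb EZ_F\le M/10$. By bounded differences,
$$\Pr(Z_\theta>M+\theta M/2)\le e^{-Q/8},\qquad\Pr(Z_F>M/2)\le e^{-0.08Q}.$$
Let $E$ be the event that $Z_F\le M/2$ and that $Z_\theta\le M+\theta M/2$ for all $\theta\in\{1/s,2/s,\ldots,1\}$. Then $\Pr(E^c)\le(s+1)^{-7}\le1/s$.

Assume $E$ holds, and fix $\theta\in[0,1]$. If $\theta\le M/(2s)$, then $Z_\theta\le\theta s\le M/2$. Otherwise $\theta>1/s$, since $M>10$. Rounding $\theta$ down to the grid changes $Z_\theta$ by at most one, so
$$\frac{Z_\theta}{1+\theta}\le\frac{M+\theta M/2+1}{1+\theta}\le M-\frac{\theta M}4+1\le M-\frac Q8+1\le M-2.$$
As $M/2\le M-2$, equation (1) gives $Z\le M-2$ on $E$. We always have $Z\le s$, so $M\le(M-2)+1$, a contradiction. ∎

**Lemma B.2** (Rounding). *Let $K\subseteq N$ and $z\in[0,1]^N$ satisfy $\|z-\mathbf 1_K\|_1\le B$. Form $K'$ by including each $i\in N$ independently with probability $z_i$. Then $\mathbb E\|\mathbf 1_{K'}-z\|\le2R(B)$. Moreover, some outcome satisfies*
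$$|K'\triangle K|\le3B\quad\text{and}\quad\|\mathbf 1_{K'}-z\|\le6R(B).$$

*Proof.* Let $J=K'\triangle K$. The indicators $\beta_i=\mathbf 1[i\in J]$ are independent, and $\mathbb E|J|\le B$. Coordinate $i$ of $\mathbf 1_{K'}-z$ equals $\beta_i-\mathbb E\beta_i$ up to a fixed sign. Let $\beta'$ be an independent copy of $\beta$, and let $e_i$ denote the unit vectors. Jensen's inequality, symmetry, and Lemma B.1 give
$$\mathbb E\|\mathbf 1_{K'}-z\|\le\mathbb E\Big\|\sum_i\xi_i(\beta_i-\beta_i')e_i\Big\|\le2\,\mathbb E\Big\|\sum_{i\in J}\xi_ie_i\Big\|\le2\,\mathbb ER(|J|)\le2R(B).$$
By Markov's inequality, each of the two final bounds fails with probability at most $1/3$. ∎

### B.2 Fractional Repairs Lose Nothing

**Lemma B.3.** *Let $x$ and $\tilde x$ be finitely supported, with $\|x\|\le\Delta$ and $\|\tilde x-x\|_1\le B$, where $B>0$. There is a vector $y$, with each $y_i$ between $0$ and $\tilde x_i$, such that*
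$$\|y-\tilde x\|_1\le B+\Delta\quad\text{and}\quad\|y\|\le\Delta.$$

*Proof.* The vectors that satisfy the coordinate constraints and the first inequality form a compact convex set. The restriction of $F^*$ to the support of $\tilde x$ is bounded and convex. By the minimax theorem, it suffices to find, for each $h\in F^*$, one such vector with $\langle h,y\rangle\le\Delta$.

Call $i$ *harmful* if $h(i)\tilde x_i>0$. If the harmful coordinates have total absolute value at most $B+\Delta$, set them all to zero. This gives $\langle h,y\rangle\le0$.

Otherwise, move the harmful coordinates to zero in decreasing order of $|h(i)|$, stopping when the total movement is exactly $B+\Delta$. The last coordinate may be moved only partway. Let $\theta$ be its value of $|h(i)|$, and put $\bar h=\operatorname{clip}_\theta(h)$.

Whenever $|h(i)|>\theta$, we now have $h(i)y_i\le0$. Hence $\langle h,y\rangle\le\langle\bar h,y\rangle$. Every moved coordinate is harmful and has $|\bar h(i)|=\theta$, so
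$$\langle\bar h,y\rangle=\langle\bar h,\tilde x\rangle-\theta(B+\Delta)\le\langle\bar h,x\rangle-\theta\Delta\le(1+\theta)\Delta-\theta\Delta=\Delta.$$
The first inequality uses $|\bar h|\le\theta$. The second uses $\bar h/(1+\theta)\in F^*$. ∎

**Lemma B.4** (Repair). *Let $K\subseteq N$, $\mu\in[0,1]^N$, and $\mu'\in[0,1]^{N'}$. Suppose $\|\mathbf 1_K-\mu\|\le\Delta$ and $|K\setminus N'|+\|\mu'-\mu\|_1\le B$, where $B>0$. Then some $K'\subseteq N'$ satisfies*
$$|K'\triangle K|\le4B+3\Delta\quad\text{and}\quad\|\mathbf 1_{K'}-\mu'\|\le\Delta+6R(B+\Delta).$$

*Proof.* Apply Lemma B.3 to $x=\mathbf 1_K-\mu$ and $\tilde x=\mathbf 1_{K\cap N'}-\mu'$. The vector $z=\mu'+y$ lies coordinatewise between $\mu'$ and $\mathbf 1_{K\cap N'}$, so $z\in[0,1]^{N'}$. It satisfies $\|z-\mu'\|\le\Delta$ and $\|z-\mathbf 1_{K\cap N'}\|_1\le B+\Delta$. Now apply Lemma B.2 to $z$ and $K\cap N'$. ∎

### B.3 The Rule

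**Parameters.** Let $a=\lceil\log_2(8/\epsilon)\rceil$. Define $a_0=2$ and $a_j=\min(a,\lfloor3a_{j-1}/2\rfloor)$. Let $L$ be the first index with $a_L=a$, so that $L=O(\log\log(1/\epsilon))$. Choose a power of two $k=O((d+\log(1/\epsilon))/\epsilon^2)$ such that
$$k2^{-a}\ge800\sqrt{Dk},\qquad\text{where }D=d+\ln(2k).\tag{2}$$
Put $b_j=k2^{-a_j}$ and $b=b_L$. Then $1<b\le\epsilon k/8$. For $s\le k$ we have $R(s)\le10\sqrt{Ds}$.

**Epochs.** An epoch that begins with at most $2k$ metrics in the suite is *small*. It lasts for $k$ updates, during which we publish the entire suite.

Any other epoch is *large*. Its clock starts at zero and advances by $w_t$ at update $t$. The next epoch begins when the clock reaches $b_0=k/4$. The suite has more than $k$ metrics throughout a large epoch, because falling from $2k$ to $k$ would take weight at least $k/2$. Define the target $\mu_t=(k/|N_t|)\mathbf 1_{N_t}$. Direct calculation gives
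$$\|\mu_t-\mu_{t-1}\|_1=\frac{2k}{\max(|N_t|,|N_{t-1}|)}\le2w_t.\tag{3}$$
We call $\|\mathbf 1_{K_t}-\mu_t\|$ the *error* at time $t$.

**Checkpoints.** For each multiple $c$ of $b$ with $0\le c<b_0$, *checkpoint $c$* is the first time the clock is at least $c$. At checkpoint $0$, we apply Lemma B.2 to the empty set and the target, and publish a set $K^0$ with error at most $6R(k)$.

For $c>0$, the *level* of $c$ is the least $j$ such that $b_j$ divides $c$, and its *parent* is $c-b_j$. The updates since the parent have total weight at most $b_j+1\le2b_j$. The parent's set was published, so each retirement from it had weight one. By (3), Lemma B.4 applies to the parent's set with $B=6b_j$ and with $\Delta$ equal to the parent's error. We publish the resulting set $K^c$. Between checkpoints, we only remove retired metrics.

**Accuracy.** We show by induction that every checkpoint has error at most $b$. The path from $c$ to $0$ through parents has at most $b_{j-1}/b_j$ steps of level $j$. By the induction hypothesis, each such step adds error at most $6R(7b_j)$. The error at $c$ is therefore at most
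$$60\sqrt{Dk}\Big(1+\sqrt7\sum_{j=1}^L2^{-a_{j-1}+a_j/2}\Big)
\le60\sqrt{Dk}\Big(1+\sqrt7\sum_{u\ge2}2^{-u/4}\Big)
\le800\sqrt{Dk}.\tag{4}$$
Here we used $a_j\le3a_{j-1}/2$ and the fact that the $a_j$ are distinct. By (2), this is at most $b$.

Between checkpoints, the weight since the last checkpoint is less than $b$, so the error is at most $4b$. Taking $h=1$ gives $\big||K_t|-k\big|\le4b$. For every $h\in F^*$, the averages of $h$ over $K_t$ and over $N_t$ are thus both within $4b/k$ of $\frac1k\sum_{i\in K_t}h(i)$. They differ by at most $8b/k\le\epsilon$. We have $|K_t|\le3k$ in both kinds of epoch.

**Changes.** By Lemma B.4, a checkpoint $c$ of level $j$ differs from its parent in at most $27b_j$ metrics. The preceding checkpoint $c-b$ equals that parent or descends from it, by steps of total length $b_j-b$. Hence
$$|K^c\triangle K^{c-b}|\le54b_j.$$
This also counts the removals between the two checkpoints.

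Let $W=\sum_{t\le T}w_t$. There are at most $W/b_j$ checkpoints of level $j$, so all levels together cost at most $54LW$. Any remaining removals of retired metrics cost at most $W$. An update in a small epoch causes one change and has weight at least $1/3$. Beginning a new epoch costs $O(k)$ changes and follows a completed epoch of weight at least $k/4$. The total is $O(LW)$, which proves both theorems. ∎

**Constant number of changes.** Fix $\eta\in(0,1)$, and instead set $a_1=\min(a,\max(3,\lceil\eta a\rceil))$. Then $L=O(1+\log(1/\eta))$, and the first sum in (4) is $O(\epsilon^{-\eta/2})$. The same proof applies after enlarging $k$ by a factor of $O(\epsilon^{-\eta})$.

## Appendix C: Proof of Theorem 3.2

Let $F$ be the indicators of the groups $G_{ar}$, and write $|x|_F=\max_{f\in F}|\langle f,x\rangle|\le\|x\|$. Put $a=\lceil\log_2(16/\epsilon)\rceil$ and $D=2\ln(2m^2)+\ln(2k)$. Choose a power of two $k$, of the order stated in the theorem, that is at least a sufficiently large multiple of $a^2D/\epsilon^2$. Let $b=k2^{-a}$.

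**The rule.** An epoch lasts for $k$ updates and has checkpoints $c=0,\ldots,2^a-1$, spaced $b$ updates apart. Let $N^0$ be its initial suite, $n=|N^0|$, and $y_0=(k/n)\mathbf 1_{N^0}$. At checkpoint $c$, we draw a set $Y_c$ that contains each $i$ independently with probability $y_c(i)$. We begin with $K^0=Y_0$.

For $c>0$, obtain the parent $p$ by clearing the lowest nonzero binary digit of $c$. Let $N$ be the current suite, let $S=K^p\setminus N$, and let $\nu=\sum_qy_q$, summed over the proper ancestors $q$ of $c$. Choose $y_c$ by solving the linear program
$$\min|\mathbf 1_S-y|_F\quad\text{subject to}\quad0\le y\le\nu,\quad\|y\|_1\le|S|.\tag{5}$$
Set $K^c=(K^p\cup Y_c)\cap N$. Along a path of ancestors, the sum of the values $\|y_q\|_\infty$ at most doubles with each step. It is therefore at most $2^ak/n\le1$, so the probabilities are valid.

Between checkpoints, we remove retired metrics. Before publishing any set, we check proportionality and the size bound. If either fails, we start a new epoch immediately. Thus every published set is valid.

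**A good event.** Put $\ell_0=k$ and $\ell_c=(c-p)b$. Then $\|y_c\|_1\le\ell_c$ and $\ell_c\ge b\ge D$.

We use the following inequality of Klein and Rio (2005). Let $Z=\sup_h\sum_iX_i(h)$, where the $X_i$ are independent, centered, and bounded by one in absolute value. If $\sum_i\operatorname{Var}X_i(h)\le v$ for every $h$, then
$$\Pr(Z\ge\mathbb EZ+t)\le\exp\Big(-\frac{t^2}{2v+4\mathbb EZ+3t}\Big).$$
Together with Lemma B.2, this shows that, conditional on the past, with probability at least $1-1/(4k)$,
$$\|\mathbf 1_{Y_c}-y_c\|=O(\sqrt{D\ell_c}).\tag{6}$$

Call a drawn metric *wasted* if it is retired or already in $K^p$. At most $3k$ metrics of $N^0$ fit this description. The same inequality, applied to one function, shows that with conditional probability at least $1-1/(4k)$, at most $6k\|y_c\|_\infty+O(D)$ draws are wasted. With probability at least $1/2$, both bounds hold at every checkpoint reached in the epoch. Assume this event.

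**The linear program has small value.** Let $P=\sum_q\mathbf 1_{Y_q}$, summed over the proper ancestors of $c$, so that $P\ge\mathbf 1_S$. The lengths $\ell_q$ along this path are distinct powers of two, none larger than $k$. Hence (6) gives $\|P-\nu\|=O(\sqrt{Dk})$.

Fix $f\in\operatorname{conv}(\pm F)$. By duality for the fractional knapsack problem, the maximum of $\langle f,y\rangle$ over the feasible set of (5) equals $\theta|S|+\langle(f-\theta)_+,\nu\rangle$ for some $\theta\in[0,1]$. We also have
$$\langle f,\mathbf 1_S\rangle\le\theta|S|+\langle(f-\theta)_+,P\rangle.$$
With $h=(1+f)/2\in F^*$, we can write $(f-\theta)_+=2\big(h-\operatorname{clip}_{(1+\theta)/2}(h)\big)$. Thus some feasible $y$ satisfies $\langle f,\mathbf 1_S-y\rangle\le6\|P-\nu\|$. By the minimax theorem, (5) has value $O(\sqrt{Dk})$.

**Accuracy.** Sum the values of (5), the errors (6), and the wasted draws along a path of at most $a+1$ checkpoints. This gives
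$$|\mathbf 1_{K^c}-y_0|_F\le O(a\sqrt{Dk})+6\cdot2^ak^2/n\le b,$$
where the last step uses the choice of $k$ and a sufficiently large $C_0$. Retirements between checkpoints add at most $b$. The current target $(k/|N|)\mathbf 1_N$ differs from $y_0$ by at most $2k^2/(n-k)\le b$ in $\ell_1$ norm. As in Appendix B, all proportions are then accurate to within $6b/k\le\epsilon$, and the size is at most $2k$. No check fails.

**Changes.** Conditional on the past, each epoch runs without a failed check with probability at least $1/2$. The expected number of epochs is therefore $O(1+T/k)$. In expectation, $K^c$ differs from its parent in at most $2\ell_c$ metrics. As in Appendix B, the expected cost of an epoch is $O(\sum_c\ell_c)=O(ak)$. The linear programs and the checks take polynomial time. ∎

## Appendix D: Proof of Corollary 4.3

Let $F$ consist of the constant $1$ and the functions $i\mapsto\mathbf 1[s_i(b)>s_i(a)]$. This class has complexity $O(d)$. Apply Theorem 4.2 with accuracy $\epsilon\delta/4$.

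Fix $A$, $a\in A$, and $r\in[|A|]$, and put $\theta=(r-1)/|A|$. The function $h(i)=(\sigma_i(a)-1)/|A|$ is an average of members of $F$, so it lies in $F^*$. Define
$$\psi=1-\frac{\operatorname{clip}_{\theta+\delta}(h)-\operatorname{clip}_\theta(h)}{\delta}.$$
Each clipped function is a member of $F^*$ multiplied by a factor of at most two. (A threshold above one leaves $h$ unchanged.) The averages of $\psi$ over $K$ and $N$ therefore differ by at most $\epsilon$. Both claimed inequalities follow from
$$\mathbf 1[\sigma_i(a)\le r]\le\psi(i)\le\mathbf 1[\sigma_i(a)\le r+\delta|A|].\qquad∎$$
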